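# Duality of Integral Functionals by a Least Majorant

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

Consider a complete σ-finite measure space $(T,\mathcal A,\mu)$ and a separable reflexive Banach space $X$ with dual $Y$. A jointly measurable function $f$ on $T\times X$, and its conjugate $g$ in the second variable, give rise to functionals

$$I_f(x)=\int_T f(t,x(t))\,\mu(dt),\qquad I_g(y)=\int_T g(t,y(t))\,\mu(dt)\tag{1}$$

on paired spaces $L$ and $M$ of measurable functions. The main theorem of Rockafellar [15, Theorem 2], proved for $X=\mathbb R^n$ in [13], concerns normal integrands $f$. It says that $I_g$ is the conjugate of $I_f$ when $L$ is decomposable and $I_f\not\equiv+\infty$. If also $f$ is convex, $M$ is decomposable and $I_g\not\equiv+\infty$, then $I_f$ is the conjugate of $I_g$.

The difficulty is to choose near-maximizers of $\langle x,y(t)\rangle-f(t,x)$ measurably in $t$. In [15] this is done by quoting the theory of measurable multifunctions. That theory rests on the measurable projection theorem, the selection theorem of Kuratowski and Ryll-Nardzewski [9], and Castaing's representation by countably many selections (see [4, Chapter III]). Later treatments, such as Rockafellar and Wets [16, Theorem 14.60] and Bùi and Combettes [3], build part of this into the definition of normality. They still need the projection step to reach jointly measurable integrands; see [3, Theorem 4.4(i)(a)].

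There are two established ways of supplying that step. One, taken by Aumann [1], combines von Neumann's selection theorem [12] with the measurability of analytic sets. The other is Choquet's capacitability argument, of which the shortest versions known to us are those of Bass [2], Lowther [11] and Theodorakopoulos [18]. It uses outer measure and a recursion to approximate a subset of $T\times\mathbb R_+$, within $\varepsilon$, by a set with compact sections. An exhaustion then removes $\varepsilon$, and a Borel isomorphism carries the result to $X$ (see El Karoui and Tan [6, §2]).

We replace this machinery by one observation. If countably many rectangles $A\times(a,b]$ are removed from $T\times(0,1]$, *the least measurable majorant of what remains is already a selection of it*: wherever the majorant fell in a removed rectangle, it could be lowered. Binary expansions reduce every measurable subset of $T\times X$ to this situation. The proof uses no outer measure, compactness, recursive approximation or isomorphism theorem, and no projection has to be proved measurable.

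The theorems below are known, and the devices have precedents. Lemma 2 is a form of the classical fact that measurable sets arise from the Souslin operation [8]. Selecting a lexicographically extreme point is the idea of Jankov and von Neumann (see [8, 12]), and parametrizations continuous from one side go back to Sierpiński [17]. An extremal measurable bound is used by Lowther [10] for hitting times of right-continuous processes. The last step, by finite maxima and monotone convergence, is in the manner of Hiai and Umegaki [7] and of [3]. What we have not found elsewhere is the combination, in which a single minimization takes the place of both the projection and the selection theorems.

Our purpose is to prove Rockafellar's theorem in this way at full strength. The whole proof is in §§2–3. Beyond elementary measure theory and Banach space facts, it quotes only the Fenchel–Moreau theorem for a single convex function, and that only for the second assertion. In §4 we note how the refinement for $L^\infty$ in [15] follows.

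## §2. Measurable Selectors and Integrands

From now on $\mu$ is positive, σ-finite and complete, and $\mathbb N=\{1,2,\dots\}$. In this section $X$ may be any nonempty complete separable metric space. Metric spaces carry their Borel σ-algebras, and products carry the product σ-algebra.

For a set $E\subset T\times Z$, write $E_t=\{z\mid (t,z)\in E\}$. A *selector* of $E$ is a measurable function $z:T\to Z$ such that, for all $t$ outside some null set,

$$E_t\ne\emptyset\quad\Longrightarrow\quad z(t)\in E_t .\tag{2}$$

**Lemma 1.** *Let $Q$ be obtained from $T\times(0,1]$ by removing countably many rectangles $A_i\times(a_i,b_i]$, where $A_i\in\mathcal A$ and $0\le a_i<b_i\le1$. Then $Q$ has a selector.*

**Proof.** Take a finite measure $\nu$ with the same null sets as $\mu$. Consider the measurable functions $\xi:T\to[0,1]$ such that $Q_t\subset(0,\xi(t)]$ for every $t$. This class contains the constant $1$ and is closed under countable infima. The infimum of a minimizing sequence is therefore a member $\xi$ for which $\int\xi\,d\nu$ is least. Put

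$$B_i=\{t\in A_i\mid a_i<\xi(t)\le b_i\}.$$

For $t\in B_i$, the set $Q_t$ lies in $(0,b_i]$ and misses $(a_i,b_i]$, so it lies in $(0,a_i]$. Thus we can lower $\xi$ to $a_i$ on $B_i$ without leaving the class. By minimality, $B_i$ is null.

If $t$ belongs to no $B_i$ and $Q_t\neq\emptyset$, then $\xi(t)>0$ and $(t,\xi(t))$ lies in no removed rectangle. Hence $\xi(t)\in Q_t$. Resetting $\xi$ to $1$ where it vanishes gives a selector. ∎

To bring a general set into this form, we express it by conditions on integers. Let $P=\mathbb N^{\mathbb N}$, with the σ-algebra generated by the coordinates $p_1,p_2,\dots$. We regard these coordinates as variables, and allow countably many *auxiliary* variables, also ranging over $\mathbb N$. A *case* is a statement

$$t\in A\ \text{ and }\ v_1=j_1\ \text{ and }\ \dots\ \text{ and }\ v_m=j_m,\tag{3}$$

where $A\in\mathcal A$, $m\ge0$, the $v_i$ are variables and the $j_i$ are fixed elements of $\mathbb N$. A countable list of cases *describes* the set of all $(t,p)\in T\times P$ for which the auxiliary variables can be chosen so that none of the listed cases occurs.

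**Lemma 2.** *Every measurable subset of $T\times P$ is described by some countable list of cases.*

**Proof.** The set $A\times P$ is described by the case $t\in T\setminus A$, and its complement by the case $t\in A$. The set $T\times\{p\mid p_n=j\}$ is described by the cases $p_n=i$ for $i\ne j$, and its complement by the case $p_n=j$.

Suppose that lists $\Lambda_1,\Lambda_2,\dots$ describe sets $E^1,E^2,\dots$. Rename the auxiliary variables so that no two lists share one. The merged list then describes $\bigcap_jE^j$. For $\bigcup_jE^j$, take a new auxiliary variable $q$ and append "and $q=j$" to every case of $\Lambda_j$ before merging. Giving $q$ the value $j$ leaves $\Lambda_j$ in force and switches off the other lists.

So the sets that can be described together with their complements form a σ-algebra, and it contains the generators. ∎

We now obtain the selection theorem of von Neumann and Aumann.

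**Theorem 1.** *Every measurable set $E\subset T\times X$ has a selector.*

**Proof.** Let $(c_j)$ be a dense sequence in $X$. For $p\in P$, put $\ell(p)=\lim_n c_{p_n}$ if this sequence is Cauchy, and $\ell(p)=c_1$ otherwise. Then $\ell$ is a measurable map of $P$ onto $X$. By Lemma 2, some list describes $\{(t,p)\mid (t,\ell(p))\in E\}$.

Arrange the $p_n$ and the auxiliary variables in one sequence $k_1,k_2,\dots$, and identify an assignment of values to them with the number

$$s=\sum_{n=1}^\infty 2^{-(k_1+\dots+k_n)}.\tag{4}$$

This is a bijection of $\mathbb N^{\mathbb N}$ onto $(0,1]$, since each such $s$ has exactly one binary expansion with infinitely many ones. Prescribing $k_1,\dots,k_m$ amounts to confining $s$ to an interval $(a,b]$, where $a$ is the $m$th partial sum in (4) and $b-a$ is the $m$th term.

Hence the variables are Borel functions of $s$, and in particular $p=p(s)$ is measurable. Also, each case (3) defines a countable union of rectangles $A\times(a,b]$: take an initial segment of $k_1,k_2,\dots$ that includes its variables, and run through the values of that segment which agree with the case.

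Lemma 1 therefore gives a selector $\xi$ of the set $Q$ of pairs $(t,s)$ at which no listed case occurs. By construction $E_t=\ell(p(Q_t))$ for every $t$. Thus $t\mapsto\ell(p(\xi(t)))$ is a selector of $E$. ∎

By an *integrand* we shall mean a measurable function $f:T\times X\to[-\infty,+\infty]$. As in [15], it is *normal* if each $f(t,\cdot)$ is lower semicontinuous, never $-\infty$ and not identically $+\infty$. It is *convex* if each $f(t,\cdot)$ is convex.

For measurable $x:T\to X$, the function $f(\cdot,x(\cdot))$ is measurable. Following [15], we give an integral its usual value, finite or $-\infty$, when the positive part is summable, and the value $+\infty$ otherwise. This defines $I_f(x)$.

## §3. The Conjugacy Theorem

Now let $X$ be a separable reflexive Banach space. Its dual $Y$ is again separable and reflexive, so the two may exchange roles. The conjugate of an integrand $f$ is

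$$g(t,y)=\sup\{\langle x,y\rangle-f(t,x)\mid x\in X\}.\tag{5}$$

The Fenchel–Moreau theorem [5, Chapter I, §§3–4] states that a lower semicontinuous convex function $X\to(-\infty,+\infty]$, not identically $+\infty$, is the conjugate of its conjugate. For normal convex $f$ it gives

$$f(t,x)=\sup\{\langle x,y\rangle-g(t,y)\mid y\in Y\}.\tag{6}$$

**Proposition 1.** *For any integrand $f$ there are measurable functions $x_n:T\to X$ and a null set $N$ such that*

$$g(t,y)=\sup_n\{\langle x_n(t),y\rangle-f(t,x_n(t))\}\qquad\text{for all }t\notin N,\ y\in Y.\tag{7}$$

**Proof.** For each rational $r$ and each $U$ in a countable base of $X$, Theorem 1 gives a selector of

$$E^{U,r}=\{(t,x)\mid x\in U,\ f(t,x)<r\}.$$

Let $(x_n)$ enumerate these selectors, and let $N$ be the union of their exceptional null sets.

Let $t\notin N$, $y\in Y$, and let $\beta<g(t,y)$ be real. There are a point $x$ and a rational $r>f(t,x)$ with $\langle x,y\rangle-r>\beta$. The last inequality persists on a basic neighborhood $U$ of $x$. The section $E^{U,r}_t$ contains $x$, so it contains some $x_n(t)$, and the $n$th term in (7) exceeds $\beta$. This proves $\le$ in (7), and $\ge$ is immediate from (5). ∎

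The right side of (7) defines an integrand $\tilde g$ on all of $T\times Y$, equal to $g$ for $t\notin N$. Since $\mu$ is complete, $g(\cdot,y(\cdot))$ is measurable for every measurable $y:T\to Y$. So $I_g$ is well defined and equals $I_{\tilde g}$.

Let $L$ and $M$ be linear spaces of measurable functions from $T$ to $X$ and to $Y$, respectively. Assume that $\langle x(t),y(t)\rangle$ is summable whenever $x\in L$ and $y\in M$, and denote its integral by $\langle x,y\rangle_T$. Either space is called *decomposable* if its members remain in it when they are replaced, on a measurable set of finite measure, by any bounded measurable function.

**Theorem 2** (Rockafellar). *Let $f$ be an integrand with conjugate $g$.*

*(a) If $L$ is decomposable and $I_f(x)<+\infty$ for some $x\in L$, then*

$$I_g(y)=\sup\{\langle x,y\rangle_T-I_f(x)\mid x\in L\}\qquad\text{for every }y\in M.\tag{8}$$

*(b) If in addition $f$ is normal and convex, $M$ is decomposable, and $I_g(y)<+\infty$ for some $y\in M$, then*

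$$I_f(x)=\sup\{\langle x,y\rangle_T-I_g(y)\mid y\in M\}\qquad\text{for every }x\in L.\tag{9}$$

**Proof.** (a) Fix $y\in M$. For measurable $z:T\to X$, put

$$\varphi_z(t)=\langle z(t),y(t)\rangle-f(t,z(t)),$$

so that $\varphi_z(t)\le g(t,y(t))$. For $z\in L$, we have $I_f(z)<+\infty$ exactly when $\varphi_z$ has a summable minorant, and then

$$\int_T\varphi_z\,d\mu=\langle z,y\rangle_T-I_f(z).\tag{10}$$

The other $z\in L$ contribute $-\infty$ to the supremum in (8). This proves $\ge$ in (8).

For the reverse inequality, take the sequence $(x_n)$ of Proposition 1, relisted so that each of its members occurs infinitely often. Choose measurable sets $T_n\uparrow T$ of finite measure, and $z_0\in L$ with $I_f(z_0)<+\infty$. Let $z_n$ equal $x_n$ on

$$S_n=\{t\in T_n\mid \|x_n(t)\|\le n,\ \varphi_{x_n}(t)>\varphi_{z_{n-1}}(t)\}$$

and equal $z_{n-1}$ elsewhere. By decomposability $z_n\in L$. The functions $\varphi_{z_n}$ increase with $n$, so they share the summable minorant of $\varphi_{z_0}$.

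Given $t$ and $m$, there is an $n$ with $x_n=x_m$, $t\in T_n$ and $\|x_m(t)\|\le n$. For this $n$ we have $\varphi_{z_n}(t)\ge\varphi_{x_m}(t)$. Hence, by (7), $\varphi_{z_n}(t)\uparrow g(t,y(t))$ for all $t\notin N$. Monotone convergence and (10) give

$$\langle z_n,y\rangle_T-I_f(z_n)\uparrow I_g(y),$$

which proves (8).

(b) Apply (a) to the integrand $\tilde g$, with $(X,L)$ and $(Y,M)$ exchanged. We have $I_{\tilde g}=I_g$, and by (6) the conjugate of $\tilde g$ equals $f$ for $t\notin N$. The result is (9). ∎

**Corollary.** *Under the hypotheses of (b), $I_f$ and $I_g$ are convex and lower semicontinuous for any locally convex topologies on $L$ and $M$ compatible with the pairing.*

Indeed, (8) and (9) express them as suprema of continuous affine functions.

**Remark.** The projection theorem, which we have not used, follows from Theorem 1. If $x$ is a selector of a measurable set $E$, then $\{t\mid E_t\ne\emptyset\}$ differs by a null set from the measurable set $\{t\mid (t,x(t))\in E\}$.

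## §4. The Refinement for Singular Functionals

The proof of the main theorem is complete. We add a short derivation of its refinement [15, Theorem 3], first obtained for $X=\mathbb R^n$ in [14]. The splicing argument is standard, and we claim no novelty for it.

Take the decomposable spaces $L=L^1_X$ and $M=L^\infty_Y$. A continuous linear functional $\lambda$ on $L^\infty_Y$ is *singular* if there are measurable sets $T_m\uparrow T$ such that $\lambda(y)=0$ whenever $y$ vanishes outside some $T_m$.

**Theorem 3.** *Let $f$ be a normal convex integrand. Suppose that $I_f(x_0)<+\infty$ for some $x_0\in L^1_X$, and that $D=\{y\in L^\infty_Y\mid I_g(y)<+\infty\}$ is nonempty. If $y^*=\langle x,\cdot\rangle_T+\lambda$ with $x\in L^1_X$ and $\lambda$ singular, then*

$$\sup\{y^*(y)-I_g(y)\mid y\in L^\infty_Y\}=I_f(x)+\sup\{\lambda(w)\mid w\in D\}.\tag{11}$$

**Proof.** For $y\in D$ the function $g(t,y(t))$ is summable, since it majorizes $\langle x_0(t),y(t)\rangle-f(t,x_0(t))$. The suprema over $y$ in (9) and (11) may be restricted to $D$, so (9) gives $\le$ in (11).

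Given $y,w\in D$, let $y_m$ equal $y$ on $T_m$ and $w$ elsewhere. Then $y_m\in D$ and $\lambda(y_m)=\lambda(w)$. By dominated convergence,

$$y^*(y_m)-I_g(y_m)\longrightarrow\langle x,y\rangle_T-I_g(y)+\lambda(w).$$

Taking the suprema over $y$ and $w$, and using (9), gives $\ge$. ∎

Every continuous linear functional on $L^\infty_Y$ has the form assumed in Theorem 3. This is the decomposition theorem quoted in [15, §4], which we do not reprove.

## References

1. R. J. Aumann, Measurable utility and the measurable choice theorem, in *La Décision*, vol. 2, CNRS, Paris, 1969, 15–26.
2. R. F. Bass, The measurability of hitting times, *Electron. Commun. Probab.* 15 (2010), 99–105; correction, 16 (2011), 189–191; arXiv:1001.3619.
3. M. N. Bùi and P. L. Combettes, Interchange rules for integral functions, arXiv:2305.04872.
4. C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Math. 580, Springer, 1977.
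5. I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, 1976.
6. N. El Karoui and X. Tan, Capacities, measurable selection and dynamic programming, Part I: Abstract framework, arXiv:1310.3363.
7. F. Hiai and H. Umegaki, Integrals, conditional expectations, and martingales of multivalued functions, *J. Multivariate Anal.* 7 (1977), 149–182.
8. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
9. K. Kuratowski and C. Ryll-Nardzewski, A general theorem on selectors, *Bull. Acad. Polon. Sci.* 13 (1965), 397–403.
10. G. Lowther, Stopping times and the debut theorem, *Almost Sure* (almostsuremath.com), 2009.
11. G. Lowther, Proof of the measurable projection and section theorems, *Almost Sure* (almostsuremath.com), January 10, 2019.
12. J. von Neumann, On rings of operators. Reduction theory, *Ann. of Math.* 50 (1949), 401–485.
13. R. T. Rockafellar, Integrals which are convex functionals, *Pacific J. Math.* 24 (1968), 525–539.
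14. R. T. Rockafellar, Integrals which are convex functionals, II, *Pacific J. Math.* 39 (1971), 439–469.
15. R. T. Rockafellar, Convex integral functionals and duality, in *Contributions to Nonlinear Functional Analysis* (E. H. Zarantonello, ed.), Academic Press, 1971, 215–236.
16. R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, 1998.
17. W. Sierpiński, Sur une propriété caractéristique des ensembles analytiques, *Fund. Math.* 10 (1927), 169–171.
18. S. Theodorakopoulos, New proofs to measurable, predictable and optional section theorems, arXiv:2310.13086.
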